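# Inverse-Square Selective Sampling: Optimal Query Bounds for Every Margin Profile

Claude

*Autonomous unpublished manuscript*

## Abstract

Worst-case analyses of margin-based selective sampling, including Crammer's analysis of DAGGER, bound the number of mistakes but express the number of queries only through the algorithm's own run. We bound both. For any $\kappa\ge1$ and any sequence of $m$ examples, our algorithm satisfies the DAGGER mistake inequality with its parameter tuned in hindsight, up to $4\kappa\log_2(2m)$ additional expected mistakes. It makes $O(1+\sum_i\min\{1,1/(\kappa\gamma_i^2)\})$ expected queries, where the $\gamma_i$ are the individual margins of any separating unit vector. This bound is dimension-free and extends to non-separable data. A second algorithm replaces $1/\gamma_i^2$ by a log-determinant, up to logarithmic factors. For every list of margins and every noise level, we determine up to universal constants the dimension-free trade-off between queries and undetected mistakes. We also show that the factor $\log m$ is necessary when the margins and the horizon are unknown.

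## 1 Introduction

Labels often cost much more than inputs. A selective sampling algorithm classifies a stream of inputs and decides, on the spot, which labels to pay for. A guarantee for it should say how often it errs and how much it pays.

For linear classification of arbitrary sequences, Cesa-Bianchi et al [5] and Crammer [7] answer the first question. Their algorithms query with a probability that decreases with the current margin, and they obey second-order Perceptron bounds. The stated number of queries, however, is just the expected sum of these probabilities. It is not tied to any property of the data, and it can be large on easy data. A noisy prefix of fixed length can make Crammer's DAGGER-ridge query almost every later label (Remark 3).

We tie the number of queries to the margins of an arbitrary competitor, example by example. Two changes make this possible. First, the query probability falls with the *square* of the margin. Second, the algorithm takes a small step even on queried examples that it classified correctly and confidently. These steps force its margins to keep up with those of the competitor.

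We present two algorithms, one dimension-free and one based on a log-determinant, and prove matching lower bounds. In the simplest regime of separable data, the optimal trade-off is

$$
(\text{mistakes})\times(\text{queries})\;\asymp\;\sum_{i=1}^m\frac1{\gamma_i^2}.
$$

Uniform sampling with the Perceptron gives the product $m/\min_i\gamma_i^2$ instead.

## 2 Problem Setting

An arbitrary sequence $(\mathbf x_1,y_1),\dots,(\mathbf x_m,y_m)$ is fixed in advance, with $\mathbf x_i\in\mathbb R^d$, $\|\mathbf x_i\|\le1$ and $y_i\in\{\pm1\}$. On round $i$ the algorithm sees $\mathbf x_i$, predicts $\hat y_i$ and chooses $Q_i\in\{0,1\}$. It observes $y_i$ only if $Q_i=1$. We count mistakes, queries and *silent* mistakes:

$$
M=\sum_i[\![\hat y_i\ne y_i]\!],\qquad N=\sum_iQ_i,\qquad S=\sum_i(1-Q_i)[\![\hat y_i\ne y_i]\!].
$$

Expectations are over the algorithm's coins. We write $t_-=\max\{0,-t\}$, and $\ell(t)=\max\{0,1-t\}$ is the hinge loss.

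The *margins* and the *noise level* of a unit vector $\mathbf u$ are

$$
\gamma_i=y_i\mathbf u^\top\mathbf x_i,\qquad D=\sum_i(\gamma_i)_- .
$$

Thus $D=0$ when $\mathbf u$ separates the data. We use the convention $\gamma^{-2}=\infty$ for $\gamma\le0$.

## 3 Algorithms

We first recall DAGGER-ridge [7]. It maintains a matrix $A$ and a vector $\mathbf b$, initially $\mathbf I$ and $\mathbf 0$. On input $\mathbf x$ it computes

$$
\hat p=\mathbf x^\top(A+\mathbf x\mathbf x^\top)^{-1}\mathbf b,\qquad r=\mathbf x^\top A^{-1}\mathbf x,\qquad \Theta=(1+r)\hat p^2+2|\hat p|-\frac r{1+r}.
$$

It predicts $\operatorname{sign}(\hat p)$ and queries with probability $2c/(2c+\max\{0,\Theta\})$, where $c>0$ is a parameter. After a query, if it erred or $\Theta<0$, it adds $\mathbf x\mathbf x^\top$ to $A$ and $y\mathbf x$ to $\mathbf b$.

Our *base learner* uses these prediction and update rules, but receives the label of every input given to it. It therefore has no parameter. In front of it we place a *sieve*. On each round the sieve either answers by itself, or hands the round to the base learner and queries the label. Let $G$ be the number of wrong answers of the sieve, so that $S\le G$. Our two algorithms differ only in the sieve.

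### 3.1 SIEVE-norm

The first sieve works in epochs. An epoch has a mistake parameter $\kappa\ge1$, an integer query budget $B\ge1$ and a threshold $\theta\ge H^{-1/2}$, where $H=\min\{\kappa,B\}$.

**Algorithm 1** (one epoch). Set $\mathbf w=\mathbf 0$. Repeat the following until $B$ labels have been queried.

1. Receive $\mathbf x_i$. Set $p_i=\mathbf w^\top\mathbf x_i$, $z_i=\max\{\theta,|p_i|\}$ and
$$
q_i=\begin{cases}H/\kappa&\text{if }|p_i|\le\theta,\\ 1/(\kappa p_i^2)&\text{otherwise.}\end{cases}
$$
2. If $q_i=1$, hand the round to the base learner. Otherwise answer $\operatorname{sign}(p_i)$.
3. Query $y_i$ with probability $q_i$. If it is queried, add $\tau_iy_i\mathbf x_i$ to $\mathbf w$, where
$$
\tau_i=\begin{cases}|p_i|&\text{if }y_ip_i<-\theta\quad\text{(a correction)},\\ 1/(Bz_i)&\text{otherwise}\quad\text{(a push)}.\end{cases}
$$

Note that $q_i\le H/\kappa\le1$. An epoch is *completed* if it spends its whole budget.

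SIEVE-norm runs epochs $k=0,1,2,\dots$ with $B=2^k$ and $\theta=H^{-1/2}$. The base learner is never restarted. The only parameter is $\kappa$, and $m$ need not be known. The sieve takes $O(d)$ time per round and can be run with kernels.

The exponent two matches the progress made by a correction. A correction reduces the squared distance to every separator by at least $p_i^2$. Sampling with probability $1/(\kappa p_i^2)$ therefore gains at least $1/\kappa$ in expectation from each confident mistake.

### 3.2 SIEVE-logdet

The second sieve uses the geometry of the inputs. It is given a non-increasing function $\Lambda$ such that

$$
\ln\det\Big(\mathbf I+\sigma^{-2}\sum_i\alpha_i\mathbf x_i\mathbf x_i^\top\Big)\le\Lambda(\sigma)\tag{1}
$$

for all $\sigma>0$ and all probability vectors $\alpha$. The choice $\Lambda(\sigma)=d\ln(1+1/(d\sigma^2))\le\sigma^{-2}$ is always valid. If the $k$th coordinate of every input is at most $a_k$ in absolute value, Hadamard's inequality allows $\Lambda(\sigma)=\sum_k\ln(1+a_k^2/\sigma^2)$.

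For $j\ge1$ define

$$
\sigma_j=2^{-j},\qquad\kappa_j=\kappa/j^2,\qquad n_j=1+\lfloor16\Lambda(\sigma_j/8)\rfloor,\qquad q^{(j)}=n_j/\kappa_j .
$$

Let $J\ge0$ be the largest integer with $q^{(1)}+\dots+q^{(J)}\le1$. Each input visits levels $1,\dots,J$ in order until one of them answers. If all of them pass, it goes to the base learner.

Each level runs its own epochs $k=0,1,\dots$. Epoch $k$ begins on the first round $i\ge2^k$ after the previous epoch has ended. Between epochs the level passes every input without querying.

**Algorithm 2** (epoch $k$ of level $j$). Start from the distribution $\mathcal N(\mathbf 0,\nu_j\mathbf I)$ over $\mathbf w$, where $\nu_j=256/(n_j\sigma_j^2)$. Let $f(t)=\ln(1+e^{-t})$. Until $n_j$ updates have been made, treat each arriving $\mathbf x_i$ as follows.

1. Let $p_i$ be the median of $\mathbf w^\top\mathbf x_i$ under the current distribution.
2. If $|p_i|>2$, answer $\operatorname{sign}(p_i)$. With probability $q^{(j)}$, query $y_i$ and, if the answer was wrong, update with the factor $e^{-f(y_i\mathbf w^\top\mathbf x_i+2)}$.
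3. If $|p_i|\le2$, pass. With probability $2^{-k}q^{(j)}$, query $y_i$ and update with the factor $e^{-f(y_i\mathbf w^\top\mathbf x_i-2)}$.

An update multiplies the density by the factor and renormalizes. Levels use independent coins and ignore labels that they did not request. This algorithm needs medians of log-concave marginals, and we make no claim about its running time.

## 4 Analysis

For a run of DAGGER-ridge or of the base learner, we use the following notation:

- $A$ is the final matrix.
- $L(\mathbf v)$ is the sum of $\ell(y_i\mathbf v^\top\mathbf x_i)$ over the updates.
- $R$ is the sum of $r_i/(1+r_i)$ over the updates with $\Theta<0$.
- $U$ is the number of updates made without a mistake.

The main theorem of Crammer [7, Thm. 1] states that DAGGER-ridge satisfies, for all $\mathbf v$,

$$
\mathbb E[M]\le\mathbb E\Big[L(\mathbf v)+\frac c2\,\mathbf v^\top A\mathbf v+\frac Rc-U\Big].\tag{2}
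$$

Since $L(\mathbf 0)-U$ is the number of queried mistakes, the case $\mathbf v=\mathbf 0$ reads $\mathbb E[S]\le\mathbb E[R]/c$. A guarantee of this form therefore always includes a bound on silent mistakes.

**Theorem 1.** *Run SIEVE-norm with $\kappa\ge1$ on an arbitrary sequence. On every run, and for all $\mathbf v\in\mathbb R^d$,*

$$
M\le L(\mathbf v)+\sqrt{2R\,\mathbf v^\top A\mathbf v}-U+G.\tag{3}
$$

*We have $\mathbb E[G]\le4\kappa\log_2(2m)$, and $G\le8\kappa\log_2(2m)+6\kappa\ln(1/\delta)$ with probability at least $1-\delta$. Moreover, for every unit vector $\mathbf u$,*

$$
\mathbb E[N]\le3+192\sum_{i=1}^m\min\big\{1,(32\rho)^2\gamma_i^{-2}\big\},\qquad\text{where }\rho=\frac1{\sqrt\kappa}+\frac D\kappa .\tag{4}
$$

*For any $n$, the first $n$ examples may be omitted from both the sum in (4) and $D$, at the price of adding $6n$ to the bound.*

The proof is in App. A.1 and A.2. Constants have not been optimized.

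**Remark 1.** The square root in (3) equals $\inf_{c>0}(\frac c2\mathbf v^\top A\mathbf v+R/c)$. So, apart from $G$, inequality (3) is (2) with $c$ and $\mathbf v$ chosen after the run. The quantities $A,L,R,U$ refer to each algorithm's own run, as they do in the comparisons of [7]. DAGGER-ridge saves labels by lowering $c$, and pays $R/c$ for it. Here $R$ can be of order $d$: it equals $m/2$ on orthonormal inputs. SIEVE-norm saves labels by raising $\kappa$, and its payment $G$ is bounded independently of the dimension.

**Remark 2.** The right side of (4) depends only on the data, and one example contributes only a constant to the sum, however small its margin. Suppose that $\sqrt m$ margins are merely non-negative and the others are bounded below by a positive constant. Then $\kappa=\sqrt m$ gives $O(\sqrt m)$ expected queries and, since $M\le N+S$, $O(\sqrt m\log m)$ expected mistakes. Bounds based on the minimum margin are vacuous here.

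**Remark 3.** DAGGER-ridge does not recover from a noisy prefix. Let $d=1$ and $\mathbf x_i=1$, with $n$ alternating labels followed by the label $+1$ forever. If $\mathbf b=0$ then $\Theta<0$, and an update makes $|\mathbf b|=1$. If $|\mathbf b|=1$ then $\Theta=1/A$, and an update returns $\mathbf b$ to $0$. Hence every label is queried with probability at least $2cA/(2cA+1)$.

Each pair of opposite labels causes an update with probability at least $2c/(2c+1)$, and $A$ never decreases. So for every $c$ and $\epsilon>0$, there is an $n$ after which the expected query rate stays above $1-\epsilon$. On the same sequence, SIEVE-norm with $\kappa=1/c\ge1$ makes $O(n+cm)$ expected queries.

We now turn to the second algorithm.

**Theorem 2.** *Run SIEVE-logdet with $\kappa\ge1$ on an arbitrary sequence satisfying (1). Then (3) holds and $\mathbb E[G]\le2\kappa\log_2(2m)$. For a unit vector $\mathbf u$, let $\lambda_i=\log_2(2/\gamma_i)$ when $\gamma_i>0$, and let*

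$$
\psi_i=\begin{cases}\min\Big\{1,\ \dfrac{\lambda_i^3\,\big(1+16\Lambda(\gamma_i/16)\big)}{\kappa}\Big\}&\text{if }\gamma_i>0\text{ and }\gamma_i\ge768\lambda_i^2D/\kappa,\\[2mm]1&\text{otherwise.}\end{cases}
$$

*Then $\mathbb E[N]\le12\kappa+9216\sum_i\psi_i$.*

The proof is in App. A.3.

**Remark 4.** On separable data in $\mathbb R^d$, example $i$ now costs $O(d\log^4(2/\gamma_i)/\kappa)$ queries. The dependence on its margin is polylogarithmic.

## 5 Lower Bounds

We assess the algorithms through lower bounds and report no experiments.

Fix a *profile* $g_1,\dots,g_m\in(0,1/8]$ and a number $D\ge0$. Let $\mathcal C(g,D)$ be the set of sequences, in any dimension, for which some unit vector has noise level at most $D$ and absolute margins $g_1,\dots,g_m$ in some order. Given $\kappa\ge1$, an integer $B\ge1$ and $H=\min\{\kappa,B\}$, define

$$
W(t)=\sum_{i=1}^m\omega_i,\qquad\omega_i=\begin{cases}H&\text{if }g_i\le t,\\ \min\{H,g_i^{-2}\}&\text{otherwise.}\end{cases}
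$$

**Theorem 3.**

*(a) Suppose $W(64D/\kappa)\le2^{-10}\kappa B$. Repeat Algorithm 1 with the fixed parameters $\kappa$, $B$ and $\theta=\max\{H^{-1/2},8D/\kappa\}$. On every sequence in $\mathcal C(g,D)$, inequality (3) holds, $\mathbb E[S]\le\mathbb E[G]\le8\kappa$ and $\mathbb E[N]\le2B$.*

*(b) Suppose $W(2^{-13}D/\kappa)\ge2^{15}\kappa B$. Then every algorithm, even one that knows $g$ and $D$, has $\mathbb E[S]>\kappa$ or $\mathbb E[N]>B$ on some sequence in $\mathcal C(g,D)$.*

The proof is in App. A.4.

**Remark 5.** The two parts determine the whole trade-off up to universal constants. Multiplying $\kappa$ and $B$ by $C\ge1$ multiplies $W$ by at most $C$, and multiplies $\kappa B$ by $C^2$. So if the hypothesis of (b) fails at $(\kappa,B)$, the hypothesis of (a) holds at $(2^{25}\kappa,2^{25}B)$.

For $D=0$, it follows that $\kappa$ silent mistakes and $B$ queries are achievable, up to constants, exactly when

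$$
\sum_i\min\{\kappa,\,B,\,g_i^{-2}\}\lesssim\kappa B .
$$

If $\kappa,B\ge\max_ig_i^{-2}$, this is the product law of Sec. 1. In that regime the law also holds for all mistakes, because a Perceptron used as base learner errs at most $\max_ig_i^{-2}\le\kappa$ times.

**Remark 6.** Bound (4) is vacuous when $D\ge\kappa$. Up to a constant factor in this threshold, that cannot be avoided. If $D\ge2^{13}\kappa$ and $m\ge2^{16}\kappa$, part (b) with $B=\lfloor2^{-15}m\rfloor$ shows that $\mathbb E[S]\le\kappa$ requires $\Omega(m)$ queries.

Theorem 1 pays a factor $\log m$ that Theorem 3(a) does not. The next theorem shows that this factor is needed, and also treats bounded dimension.

**Theorem 4.**

*(a) Let $C\ge1$, $\kappa\ge800C$ and $m\ge4\kappa$. Suppose an algorithm is not told the length of the sequence, and satisfies $\mathbb E[N]\le C(1+\kappa^{-1}\sum_i\gamma_i^{-2})$ for every sequence and every separating unit vector. Then on some separable sequence of length at most $m$,*

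$$
\mathbb E[S]\ge\frac{\kappa}{25600\,C}\big\lfloor\log_4(m/\kappa)\big\rfloor .
$$

*(b) Let $k$ be an integer with $1\le k\le\kappa$, and let $m\ge17\kappa$. For every algorithm there is a sequence of length at most $m$ in dimension $O(k\log m)$, separable with margin $(50k)^{-1/2}$, on which $\mathbb E[S]>\kappa$ or $\mathbb E[N]\ge mk/(68\kappa)$.*

The proof is in App. A.5.

**Remark 7.** Consider a common margin $\gamma\le1/8$ in a dimension $d$ that is at least a large constant times $\log m$. In part (b), take $k$ of order $\min\{\kappa,\gamma^{-2},d/\log m\}$. This matches Theorem 2 up to logarithmic factors and its additive term $12\kappa$.

## 6 Related Work

The closest results are those of Cesa-Bianchi et al [5] and Crammer [7]. Our base learner is Crammer's, and its analysis is the second-order Perceptron argument of [3, 7]. Variants with passive-aggressive updates [15] and with drift [16] also prove worst-case mistake bounds, and their label usage is likewise governed by the learner's own margins. We know of no earlier query bound for arbitrary labels that adapts to all the margins of a competitor, nor of a matching lower bound.

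Query bounds involving the number of small-margin examples are known when labels follow a noise model [4, 9, 17]. That assumption permits far fewer queries than Theorem 3 allows without it. Haimovich et al [11] bound the number of sampled points on i.i.d. data, for samplers that have access to the loss.

Uniform sampling goes back to label-efficient prediction [6] and apple tasting [12]. Hiding rare label changes in long blocks, as our lower bounds do, is a familiar device in such partial-feedback problems. Gangrade et al [10] trade silent mistakes against queries for finite classes of abstaining classifiers, with one exploration rate. Each level of SIEVE-logdet follows their idea of weighting abstentions less than mistakes. With a single margin threshold $\sigma$, this approach leads to bounds of the shape $|\{i:\gamma_i<\sigma\}|+m/(\kappa\sigma^2)$. For $\gamma_i=i/m$ and $\kappa\le m$, the best $\sigma$ gives order $m\kappa^{-1/3}$, while (4) gives $m\kappa^{-1/2}$.

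For a finite set of experts containing a perfect one, Castro et al [2] query with probability inversely proportional to the logarithm of the inverse minority weight. With Gaussian weights this suggests an inverse-square rule. Their bound on the number of labels requires a stochastic gap assumption.

Our correction is the classical relaxation step [1], and margin-proportional steps were used for active learning in [8]. The Gaussian calculation in App. A.3 follows [13, 14].

## 7 Conclusion

We added to the DAGGER mistake inequality a query bound that depends only on the data, and replaced the tuning of $c$ by a dimension-free additive term. With tuned parameters, the trade-off between queries and silent mistakes is optimal up to constants for every margin profile and noise level. Without tuning, a logarithmic loss is necessary and, on separable data, sufficient. It remains open to remove the logarithmic gap in bounded dimension, and to obtain Theorem 2 with $O(d^2)$ time per round.

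## A Proofs

We use one summation twice. Suppose epoch $k$ has conditional expected cost at most $a2^k$, given that the earlier epochs were completed. Suppose also that every epoch $k\ge k_0$ is completed with conditional probability at most $1/4$. Then the total expected cost is at most

$$
a\sum_{k<k_0}2^k+a\sum_{j\ge0}2^{k_0+j}4^{-j}\le3a\,2^{k_0}.\tag{5}
$$

### A.1 The base learner

We prove (3) for an arbitrary sieve. Let $\Psi=\mathbf b^\top A^{-1}\mathbf b$, which is initially $0$. By the Sherman–Morrison formula, $\mathbf x^\top A^{-1}\mathbf b=(1+r)\hat p$, and an update changes $\Psi$ by

$$
2y\hat p+\frac r{1+r}-(1+r)\hat p^2 .
$$

An update with $\Theta\ge0$ follows a mistake, so $y\hat p=-|\hat p|$ and the change is $-\Theta\le0$. If $\Theta<0$, then $2|\hat p|<r/(1+r)$ and the change is at most $2r/(1+r)$. Hence $\Psi\le2R$ at the end.

The base learner updates on each of its $M-G$ mistakes, so it makes $M-G+U$ updates. Summing $1-\ell(t)\le t$ over them and applying Cauchy–Schwarz gives

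$$
M-G+U-L(\mathbf v)\le\mathbf v^\top\mathbf b\le\sqrt{\Psi\,\mathbf v^\top A\mathbf v}\le\sqrt{2R\,\mathbf v^\top A\mathbf v}.\qquad\square
$$

### A.2 Proof of Theorem 1

Let $I_i$ indicate a wrong answer of the sieve on round $i$. Because the sequence is fixed, $I_i$, $q_i$, $z_i$ and $\tau_i$ are determined before the coin of round $i$ is tossed.

**Lemma 5.** *In any epoch of Algorithm 1:*

*(a) On every run, $\|\mathbf w\|^2\le3$ throughout the epoch, and the sum of $I_iQ_i/q_i$ over the epoch is at most $4\kappa$.*

*(b) Fix $\mathbf v$ and let $\beta_i=y_i\mathbf v^\top\mathbf x_i$. Let $\varphi(\beta)=H$ for $\beta<2\theta$, and $\varphi(\beta)=4/\beta^2$ otherwise. Given the history at its start, the epoch is completed with probability at most*

$$
\|\mathbf v\|^2+\frac2{\kappa\theta}\sum_i(\beta_i)_-+\frac4{\kappa B}\sum_i\varphi(\beta_i),
$$

*where the sums run from the first round of the epoch to round $m$.*

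*Proof.* On a queried round, $\|\mathbf w-\mathbf v\|^2$ decreases by an amount

$$
\Delta_i\ge2\tau_i(\beta_i-y_ip_i)-\tau_i^2 .
$$

We have $\theta^2\ge1/H\ge1/B$. For a push, $\tau_iy_ip_i\le1/B$ and $\tau_i^2\le1/(B\theta)^2\le1/B$. Therefore

$$
\Delta_i\ge\begin{cases}2\tau_i\beta_i+p_i^2&\text{for a correction},\\ 2\tau_i\beta_i-3/B&\text{for a push}.\end{cases}\tag{6}
$$

(a) Take $\mathbf v=\mathbf 0$ and sum (6). There are at most $B$ pushes, so at all times

$$
\|\mathbf w\|^2+\sum_{\text{corrections}}p_i^2\le3 .
$$

A queried wrong answer with $|p_i|>\theta$ is a correction and has $1/q_i=\kappa p_i^2$. These rounds contribute at most $3\kappa$. An answer with $|p_i|\le\theta$ occurs only if $B<\kappa$, and then $1/q_i=\kappa/B$. At most $B$ such rounds are queried, so they contribute at most $\kappa$.

(b) A correction has $p_i^2\ge1/B$. A push with $\beta_i\ge2z_i$ has $2\tau_i\beta_i\ge4/B$. So (6) gives, on every queried round,

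$$
\frac1B\le\Delta_i+2\tau_i(\beta_i)_-+\frac4B[\![\beta_i<2z_i]\!].
$$

The $\Delta_i$ sum to at most $\|\mathbf v\|^2$. If $N'$ is the number of queries in the epoch, it follows that

$$
\frac{\mathbb E[N']}B\le\|\mathbf v\|^2+\mathbb E\sum_{i\in\text{epoch}}\Big(2q_i\tau_i(\beta_i)_-+\frac4Bq_i[\![\beta_i<2z_i]\!]\Big).
$$

For a correction, $q_i\tau_i=1/(\kappa|p_i|)\le1/(\kappa\theta)$. For a push, $q_i\tau_i\le H/(\kappa B\theta)\le1/(\kappa\theta)$.

We also have $q_i[\![\beta_i<2z_i]\!]\le\varphi(\beta_i)/\kappa$. If $\beta_i<2\theta$, this follows from $q_i\le H/\kappa$. If $2\theta\le\beta_i<2z_i$, then $|p_i|=z_i>\beta_i/2\ge\theta$, so $q_i\le4/(\kappa\beta_i^2)$.

Substitute these estimates and extend the sums to round $m$. Since $\Pr(N'=B)\le\mathbb E[N']/B$, the claim follows. $\square$

*Mistakes.* Epoch $k$ cannot begin before round $2^k$, so at most $\log_2(2m)$ epochs begin. By Lemma 5(a), $\hat G=\sum_iI_iQ_i/q_i$ is at most $4\kappa\log_2(2m)$. The bound in expectation follows from $\mathbb E[G]=\mathbb E[\hat G]$.

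Let $\eta=1/(3\kappa)$. Since $p_i^2\le3$ and $H\ge1$, we have $q_i\ge\eta$. Using $1-e^{-t}\ge t/2$ on $[0,1]$,

$$
\mathbb E\big[e^{-\eta Q_i/q_i}\mid\text{past}\big]=1-q_i(1-e^{-\eta/q_i})\le e^{-\eta/2}.
$$

Hence $\mathbb E[\exp(\eta G/2-\eta\hat G)]\le1$. By Markov's inequality, $G\le2\hat G+6\kappa\ln(1/\delta)$ with probability at least $1-\delta$.

*Queries.* Let $\Phi$ denote the sum in (4). Apply Lemma 5(b) to $\mathbf v=s\mathbf u$, where

$$
s=\frac1{16\rho\sqrt\kappa}=\frac1{16(1+D/\sqrt\kappa)} .
$$

Since $\theta=H^{-1/2}$, we have $\kappa\theta\ge\sqrt\kappa$ and $\varphi(\beta)=\min\{H,4\beta^{-2}\}$. Thus $\sum_i\varphi(\beta_i)\le\kappa\Phi$, and the completion probability is at most

$$
s^2+\frac{2sD}{\sqrt\kappa}+\frac{4\Phi}B\le\frac18+\frac{4\Phi}B .
$$

This is at most $1/4$ once $B\ge32\Phi$. The least $k_0\ge0$ with $2^{k_0}\ge32\Phi$ satisfies $2^{k_0}\le1+64\Phi$. Now (5) with $a=1$ gives (4).

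To omit the first $n$ examples, compute $D$ and $\Phi$ on the remaining ones and require also that $2^{k_0}>n$. Epochs $k\ge k_0$ then begin after round $n$, so the same argument applies with $2^{k_0}\le1+2n+64\Phi$. $\square$

### A.3 Proof of Theorem 2

Inequality (3) was proved in App. A.1. In an epoch of level $j$, each wrong answer causes an update with probability $q^{(j)}$, and there are at most $n_j$ updates. The epoch therefore has at most $n_j/q^{(j)}=\kappa_j$ wrong answers in expectation. Each level begins at most $\log_2(2m)$ epochs, and $\sum_j\kappa_j\le2\kappa$. This bounds $\mathbb E[G]$.

For the queries, let $m_j=|\{i:\gamma_i<\sigma_j\}|$.

**Lemma 6.** *Given the history at its start, epoch $k$ of level $j$ completes its $n_j$ updates with probability at most*

$$
48\Big(\frac D{\kappa_j\sigma_j}+\frac{m_j}{2^k\kappa_j}\Big).
$$

*Proof.* Write $n,\sigma,\nu$ for $n_j,\sigma_j,\nu_j$. Let $\mathbf v=4\mathbf u/\sigma$ and $\beta_i=4\gamma_i/\sigma$. Suppose the epoch is completed. Let $e^{-F(\mathbf w)}$ be the product of its $n$ factors, and let $Z$ be the expectation of this product under the initial Gaussian.

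At each update, the definition of the median shows that the argument of $f$ is non-positive with probability at least $1/2$. The factor is at most $1/2$ on that event and at most $1$ elsewhere. Each normalizing constant is therefore at most $3/4$, and their product is $Z$. So $Z\le(3/4)^n$.

For a lower bound on $Z$, let $\Sigma$ be the sum of $\mathbf x_i\mathbf x_i^\top$ over the updates. Since $f''\le1/4$, there is a vector $\mathbf a$ such that, for all $\mathbf h$,

$$
F(\mathbf v+\mathbf h)+\frac{\|\mathbf v+\mathbf h\|^2}{2\nu}\le F(\mathbf v)+\frac{\|\mathbf v\|^2}{2\nu}+\mathbf a^\top\mathbf h+\frac12\mathbf h^\top\Big(\frac{\mathbf I}\nu+\frac\Sigma4\Big)\mathbf h .
$$

Negate, exponentiate and integrate over $\mathbf h$. The linear term can only increase the Gaussian integral, so

$$
-\ln Z\le F(\mathbf v)+\frac{\|\mathbf v\|^2}{2\nu}+\frac12\ln\det\Big(\mathbf I+\frac\nu4\Sigma\Big)\le F(\mathbf v)+\frac n{32}+\frac n{32}.
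$$

The last step uses $\frac\nu4\Sigma=(\sigma/8)^{-2}\Sigma/n$, condition (1), and $\Lambda(\sigma/8)\le n/16$.

Set $\varepsilon_i=(\beta_i)_-$ for an update after a wrong answer, and $\varepsilon_i=(\beta_i-4)_-$ for an update after a pass. Since $f(t+2)\le e^{-2}+t_-$, we have $F(\mathbf v)\le ne^{-2}+\sum\varepsilon_i$. Completion thus implies

$$
\sum_{\text{updates}}\varepsilon_i\ge n\Big(\ln\frac43-e^{-2}-\frac1{16}\Big)\ge\frac n{12}.
$$

On the other hand, $(\beta_i-4)_-\le(\beta_i)_-+4[\![\gamma_i<\sigma]\!]$. The update probabilities therefore give

$$
\mathbb E\sum_{\text{updates}}\varepsilon_i\le\frac{4n}{\kappa_j}\Big(\frac D\sigma+2^{-k}m_j\Big).
$$

Markov's inequality finishes the proof. $\square$

Call a level $j\le J$ *clean* if $\kappa_j\sigma_j\ge384D$. The clean levels are $1,\dots,J'$ for some $J'\ge0$. Let $P_j$ be the expected number of inputs passed by level $j$. Set $\sigma_0=\infty$ and $P_0=m_0=m$.

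In epoch $k$, a pass causes an update with probability $2^{-k}q^{(j)}$. The epoch thus has at most $2^k\kappa_j$ expected passes. The wait before it adds at most $2^k\le2^k\kappa_j$ more, since $\kappa_j\ge n_j\ge1$.

At a clean level, Lemma 6 bounds the completion probability by $1/4$ once $2^k\kappa_j\ge384m_j$. The least such $k_0\ge0$ satisfies $2^{k_0}\kappa_j\le\kappa+768m_j$. By (5) with $a=2\kappa_j$,

$$
P_j\le6\kappa+4608\,m_j\qquad(0\le j\le J').
$$

Every query is requested by a clean level, or occurs on an input passed by all clean levels. Therefore

$$
\mathbb E[N]\le\sum_{j=1}^{J'}q^{(j)}P_{j-1}+P_{J'}\le12\kappa+4608\sum_ic_i,
$$

where

$$
c_i=\sum_{j=1}^{J'}q^{(j)}[\![\gamma_i<\sigma_{j-1}]\!]+[\![\gamma_i<\sigma_{J'}]\!]\le2 .
$$

It remains to show that $c_i\le2\psi_i$ when $\gamma_i>0$ and $\gamma_i\ge768\lambda_i^2D/\kappa$. Let $j$ be the least positive integer with $\sigma_j\le\gamma_i$. Then $j\le\lambda_i$ and $\sigma_j\ge\gamma_i/2$. Consequently $\kappa_j\sigma_j\ge384D$, and

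$$
t:=q^{(1)}+\dots+q^{(j)}\le\frac{j^3n_j}\kappa\le\frac{\lambda_i^3\big(1+16\Lambda(\gamma_i/16)\big)}\kappa .
$$

If $t\le1$, then $j\le J'$ and $c_i=t\le\psi_i$. Otherwise $\psi_i=1$ and $c_i\le2$. $\square$

### A.4 Proof of Theorem 3

*Part (a).* Index the profile so that $|\gamma_i|=g_i$, and apply Lemma 5(b) to $\mathbf v=\mathbf u/4$. The first term is $1/16$. The second is at most $D/(2\kappa\theta)\le1/16$. For the third, note that $\varphi\le H$ everywhere and consider three cases.

- If $g_i\le64D/\kappa$, then $\varphi(\beta_i)\le H=\omega_i$.
- If $\gamma_i>64D/\kappa$, then $\varphi(\beta_i)\le\min\{H,64g_i^{-2}\}\le64\omega_i$. This is immediate when $\gamma_i\ge8\theta$. When $\gamma_i<8\theta$ we must have $\theta=H^{-1/2}$, so $H\le64g_i^{-2}$.
- At most $\kappa/64$ indices have $\gamma_i<-64D/\kappa$, and each has $\varphi(\beta_i)=H\le B$.

The third term is thus at most $256W/(\kappa B)+1/16\le5/16$. Each epoch is completed with conditional probability below $1/2$, so at most two epochs begin in expectation. Each has at most $B$ queries and adds at most $4\kappa$ to $\hat G$. This proves (a).

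All our lower bounds use the following lemma. The inputs are fixed, and the labels are random and independent of the algorithm's coins. A *block* is a run of $h$ consecutive rounds with a common label $1-2\xi$, where $\xi\in\{0,1\}$. The earlier labels determine whether the block is *live*. Given those labels, $\xi=1$ with probability $\pi\le1/2$ if the block is live, and $\xi=0$ otherwise.

**Lemma 7.** *Let $S'$ and $N'$ count the silent mistakes and the queries in a block, and let $\mu=\pi h$. Then $\mathbb E[S'+\mu N']\ge\mu\Pr(\text{the block is live})$.*

*Proof.* Fix the algorithm's coins, and fix earlier labels for which the block is live. Until its first query in the block, the algorithm's behavior does not depend on $\xi$. If it makes a query, then $\mu N'\ge\mu$. Otherwise it makes $h$ fixed predictions, each of which is a silent mistake with probability at least $\pi$. $\square$

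*Part (b).* Let $t=2^{-13}D/\kappa$, $a=2^{11}$ and $\mu=\kappa/B$.

**Blocks.** Put the indices with $g_i\le t$ in a *noisy group*. Put every other index in the group $j\ge0$ for which $H2^{-j-1}<\omega_i\le H2^{-j}$. Since $1\le\omega_i\le H$, there are at most $2+\log_2H\le2B$ groups.

Cut group $j$ into blocks of length $\lceil a\kappa2^j/H\rceil$, and cut the noisy group using the length for $j=0$. The length used for index $i$ is at most $2a\kappa/\omega_i$. The number of full blocks is therefore at least $W(t)/(2a\kappa)-2B\ge4B$. Keep $4B$ of them, and call those outside the noisy group *regular*.

Let $h_s$ be the length of block $s$, and let $\bar g_s$ be its largest $g_i$. A regular block from group $j$ satisfies

$$
\bar g_s^2\le2^{j+1}/H\le2h_s/(a\kappa).\tag{7}
$$

**Inputs.** Take orthonormal vectors $\mathbf e_0,\mathbf e_1,\dots,\mathbf e_{4B},\mathbf e_*$. For $i$ in a regular block $s$, let

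$$
\mathbf x_i=g_i\Big(2\mathbf e_0+\frac{\mathbf e_s}{2\bar g_s}\Big).
$$

For every other index let $\mathbf x_i=2g_i\mathbf e_0$. All norms are at most $1$. Present the blocks in order, and then the remaining inputs with label $+1$.

**Labels.** Block $s$ uses $\pi_s=\mu/h_s\le H/(aB)\le1/2$. It is live if the running sums over earlier blocks,

$$
X=\sum_{s'\text{ regular}}\xi_{s'}\bar g_{s'}^2\qquad\text{and}\qquad Y=\sum_{s'\text{ noisy}}\xi_{s'}h_{s'},
$$

satisfy $X\le1/32$ and $Y\le32\kappa$.

**Every outcome lies in $\mathcal C(g,D)$.** The final sums satisfy $X\le1/32+1/64$ and $Y\le32\kappa+2a\kappa\le2^{13}\kappa$. Hence $1/4+16X\le1$, and we can choose $\zeta$ so that

$$
\mathbf u=\frac12\mathbf e_0-4\sum_{s\text{ regular}}\xi_s\bar g_s\mathbf e_s+\zeta\mathbf e_*
$$

is a unit vector. In a regular block, $\mathbf u^\top\mathbf x_i=g_i(1-2\xi_s)$, so $\gamma_i=g_i$. Elsewhere $\mathbf u^\top\mathbf x_i=g_i$. Negative margins thus occur only in noisy blocks with $\xi_s=1$, and the noise level is at most $tY\le D$.

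**Cost.** By (7), the final sums have expectations

$$
\mathbb E[X]\le4B\cdot\frac{2\mu}{a\kappa}=2^{-8},\qquad\mathbb E[Y]\le4B\mu=4\kappa .
$$

By Markov's inequality, each block is live with probability at least $3/4$. Lemma 7 gives $\mathbb E[S+\mu N]\ge\frac34\cdot4B\mu=3\kappa$, so the same inequality holds on some fixed sequence. On that sequence we cannot have both $\mathbb E[S]\le\kappa$ and $\mathbb E[N]\le B$. $\square$

### A.5 Proof of Theorem 4

A *stage* with parameters $(n,h)$ is built as follows. Take a unit vector $\mathbf e$, and unit vectors $\mathbf f_1,\dots,\mathbf f_n$ orthogonal to $\mathbf e$ with pairwise inner products at most $1/2$. Normalized random sign vectors show that dimension $O(\log 2n)$ suffices. Block $s$ consists of $h$ copies of $(\mathbf e+\mathbf f_s)/\sqrt2$. It uses $\pi=1/(4n)$, and it is live if no earlier block of the stage has label $-1$.

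If block $s$ has label $-1$, let $\mathbf v=3\mathbf e-4\mathbf f_s$. If no block does, let $\mathbf v=5\mathbf e$. In both cases $\|\mathbf v\|=5$ and $y_i\mathbf v^\top\mathbf x_i\ge1/\sqrt2$ throughout the stage.

Each block is live with probability at least $3/4$. By Lemma 7, the silent mistakes $S'$ and queries $N'$ of the whole stage satisfy

$$
\mathbb E[S']\ge\frac h4\Big(\frac34-\frac{\mathbb E[N']}n\Big).\tag{8}
$$

Different stages use orthogonal subspaces and independent labels. We write $\mathbf v_j$ for the vector of stage $j$.

*Part (a).* Use $T=\lfloor\log_4(m/\kappa)\rfloor$ stages. Stage $k$ has $n_k=\lceil C\rceil4^k$ blocks of length $h=\lfloor\kappa/(800C)\rfloor\ge\kappa/(1600C)$. The total length is at most $\kappa4^T\le m$.

The first $k$ stages are separated by $\sum_{j\le k}2^{j/2}\mathbf v_j$, whose squared norm is at most $50\cdot2^k$. After normalization, the examples of stage $j$ have $\gamma_i^{-2}\le100\cdot2^{k-j}$. On this prefix,

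$$
\sum_i\gamma_i^{-2}\le\sum_{j\le k}hn_k4^{j-k}\cdot100\cdot2^{k-j}\le200\,hn_k .
$$

The algorithm does not know the length of the sequence, so its guarantee applies to the prefix. The expected number of queries in stage $k$ is therefore at most $C+200Chn_k/\kappa\le n_k/2$. By (8), every stage has at least $h/16$ expected silent mistakes. Summing over the stages and fixing the labels gives a separable sequence with $\mathbb E[S]\ge Th/16$, as claimed.

*Part (b).* Use $k$ stages with $h=\lceil16\kappa/k\rceil\le17\kappa/k$ and $n=\lfloor m/(kh)\rfloor$. Since $kh\le17\kappa\le m$, we have $n\ge m/(2kh)$. The dimension is $O(k\log m)$, and $\sum_j\mathbf v_j$ separates the sequence with normalized margin at least $(50k)^{-1/2}$.

Suppose $\mathbb E[S]\le\kappa$ for every outcome of the labels. Since $\kappa\le kh/16$, summing (8) over the stages gives

$$
\mathbb E[N]\ge\frac{nk}2\ge\frac m{4h}\ge\frac{mk}{68\kappa}.
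$$

This holds on average over the labels, and hence for some fixed sequence. $\square$
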